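# UPDATING RANK REVEALING TWO-SIDED ORTHOGONAL DECOMPOSITIONS WITH GUARANTEED AND OPTIMAL ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The URV and ULV decompositions of a matrix with $n$ columns can be updated in $\mathcal{O}(n^2)$ flops, but their accuracy is usually known only a posteriori. We give a deterministic updating algorithm with a priori bounds. The setting is exact arithmetic, a fixed rank tolerance $\tau$, and any sequence of row insertions and deletions that preserves full column rank. For a parameter $r\le n$, each step costs $\mathcal{O}(rn^2)$ flops, finds the exact numerical rank, and discards at most $r$ directions of the computed null space. Given $\beta>\tau$ and $\eta>0$, the error in this subspace is at most $1+\eta$ times the Zolotarev number $Z_r(\tau/\beta)$ whenever no singular value lies in $[\tau,\beta)$, however many steps came before. For $n\ge14r^2$, no method that discards at most $r$ directions can guarantee an error below $Z_r(\tau/\beta)$, even for one step. Without any gap, the off-diagonal block can be kept below $\varepsilon\tau$ at an amortized cost of $\mathcal{O}(n\log^2(1/\varepsilon))$ adjacent plane rotations per step, and for large $n$ this order is optimal. Bounds for truncated least squares and total least squares solutions follow.

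Mathematics Subject Classification: 65F25, 65F20, 41A20.

## 1. Introduction

In recursive least squares and subspace tracking, rows enter and leave a data matrix one at a time. After each change one needs the numerical rank, bases for the numerical range and null space, and often a truncated SVD (TSVD) or truncated total least squares (T-TLS) solution. Stewart's URV and ULV decompositions [18, 19] supply approximations to all of these with $\mathcal{O}(n)$ plane rotations per row. They can also be downdated [3, 17], and they remain in use [7].

Fierro and Bunch [8] bounded the subspace errors of these decompositions by the off-diagonal block of the triangular factor. Fierro and Hansen [9] bounded the errors in the truncated solutions by the subspace errors, and they stressed that no large gap in the singular values is needed if the off-diagonal block is small. These results certify a decomposition after it has been computed. They do not say whether an inexpensive update can *keep* it accurate. A full refinement step [14] costs $\mathcal{O}(n^3)$ flops, while a cheaper step leaves an error that the next update inherits.

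The aim of this paper is to determine how much accuracy can be guaranteed, for all time, at a given cost per update. There are three results.

1. An algorithm that spends $\mathcal{O}(rn^2)$ flops per step, $r\le n$, always has the exact numerical rank. Its subspace error is bounded in terms of the *current* singular values alone, and across a gap the bound decreases geometrically with $r$ (Theorem 4.4).
2. Suppose a method may discard $r$ directions of its null space per step, and $n\ge14r^2$. The best worst-case error over matrices with a prescribed gap is, as an infimum, exactly a Zolotarev number. It is the same for infinitely many updates as for one (Corollary 5.2).
3. With no gap at all, for small $\varepsilon$ and large $n$, on the order of $n\log^2(1/\varepsilon)$ adjacent rotations per step are necessary and sufficient, in the amortized sense, to keep a rank revealing URV decomposition with off-diagonal block below $\varepsilon\tau$ (Theorems 6.2 and 6.3).

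We assume throughout that the arithmetic is exact, that the tolerance $\tau$ is fixed, and that all data matrices have full column rank. Their small singular values may be arbitrarily small.

The closest earlier work is van der Veen's Schur subspace estimator [20] and its signed URV form [22]. It tracks the inertia of $A^TA-\tau^2I$, and so obtains the exact numerical rank and an approximation to $A$ with error at most $\tau$. The resulting bound on the subspace angle is $\tau/\sigma_k$, with no parameter to reduce it. We take the use of inertia from that work.

We also use the fact that a rational function of a matrix changes by low rank under a rank-one modification [6]. Beckermann, Cortinovis, Kressner and Schweitzer [4] applied it to a single update of the matrix sign function. Zolotarev's functions are established tools for spectral splitting and TSVD solutions [13, 16] and for singular value bounds [5]. A rational approximation to a projector, however, gives no orthonormal basis, and rounding it to a projector destroys the low rank of the update. What is new here is an exact subspace that changes by low rank and never loses accuracy, together with the matching lower bounds and the removal of the gap.

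Other approaches give guarantees of a different kind. The Jacobi-type scheme in [15] is analyzed for slowly varying data. Fast multipole methods update the SVD to precision $\delta$ in $\mathcal{O}(n^2\log^2(1/\delta))$ or $\mathcal{O}(n^2\log(1/\delta))$ flops [12, 10]. Their error bounds add up over time, so even with a restart every $n$ steps the cost of a guarantee contains a factor $\log n$. Woodruff and Zhou [21] limit the movement of a subspace in the Frobenius norm, which does not bound the number of directions changed.

The paper has the following plan. In §2 we recall the truncated solutions and the Zolotarev numbers, and in §3 the two decompositions. The algorithm and its error bounds are in §4. We prove the lower bounds in §5 and treat matrices without a gap in §6.

Norms are 2-norms, logarithms are natural, and $\mathcal{R}(C)$ is the range of $C$. The distance between two subspaces is the norm of the difference of their orthogonal projectors. It is the sine of the largest principal angle if the dimensions agree, and 1 otherwise. A prime marks a quantity after an update.

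## 2. Truncated Solutions and Zolotarev Numbers

**2.1. Truncated SVD and TLS.** Let $A\in\Re^{m\times n}$ have singular values $\sigma_1\ge\dots\ge\sigma_n>0$. Its numerical rank $k$ is the number of $\sigma_i\ge\tau$. We write the SVD as

$$A=U_1\Sigma_1V_1^T+U_2\Sigma_2V_2^T,\qquad \Sigma_1=\operatorname{diag}(\sigma_1,\dots,\sigma_k),$$

and put $B=A^TA$. The numerical null space is $\mathcal{R}(V_2)$, and the TSVD solution of $Ax\approx b$ is $x_k=V_1\Sigma_1^{-1}U_1^Tb$.

Let $P$ project orthogonally onto the numerical null space of $[A\ b]$, and let $e$ be the last unit vector. If $Pe\neq0$, the T-TLS solution $\bar x_k$ is given by

$$\begin{bmatrix}\bar x_k\\-1\end{bmatrix}=-\frac{Pe}{\|Pe\|^2}.\tag{1}$$

**2.2. Zolotarev Numbers.** For disjoint closed intervals $I_1$, $I_2$ of the extended real line, with $I_1$ to the left of $I_2$, define

$$Z_r(I_1,I_2)=\inf_f\frac{\max_{I_1}|f|}{\min_{I_2}|f|},$$

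where $f$ ranges over quotients of polynomials of degree at most $r$. For $0<\rho<1$ put $Z_r(\rho)=Z_r([0,\rho^2],[1,\infty])$. We use the following classical facts; see [1, 5], and [2] for the estimate of the nome.

THEOREM 2.1. ***(Zolotarev)*** *The number $Z_r(I_1,I_2)$ is a continuous function of the cross ratio of the four endpoints. It is attained by a real $f$ of degree $r$ with $\max_{I_1}|f|=1$ and the following properties.*

- *$f$ takes the values $\pm1$ alternately at $r+1$ points of $I_1$, including the endpoints. These points are separated by the $r$ zeros of $f$.*
- *$1/f$ takes the values $\pm Z_r$ alternately at $r+1$ points of $I_2$, including the endpoints. These points are separated by the $r$ poles of $f$.*
- *$|f|$ increases strictly between $I_1$ and $I_2$.*

*If $\nu=\rho^2/16+\mathcal{O}(\rho^4)$ is the elliptic nome of the modulus $\rho$, then*

$$\nu^r\le Z_r(\rho)\le4\nu^r,\qquad \frac{\pi^2}{\log\frac{16}{1-\rho^2}}\le\log\frac1\nu\le\frac{\pi^2}{\log\frac{1}{1-\rho^2}}.\tag{2}$$

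## 3. The URV and ULV Decompositions

We maintain both decompositions with a common left factor $U=[U_k\ U_0]$ that has $n$ orthonormal columns:

$$A=URV_R^T=ULV_L^T,\qquad R=\begin{bmatrix}R_k&F\\0&G\end{bmatrix},\qquad L=\begin{bmatrix}L_k&0\\H&E\end{bmatrix}.\tag{3}$$

Here $R$ is upper triangular, $L$ is lower triangular, and $R_k$, $L_k$ have order $k$. The matrices $V_R=[V_{Rk}\ V_{R0}]$ and $V_L=[V_{Lk}\ V_{L0}]$ are orthogonal. Comparing blocks in $LL^T=RR^T$ gives

$$\sigma_{\min}(L_k)\ge\sigma_{\min}(R_k),\qquad \|[H\ E]\|=\|G\|,\qquad HL_k^T=GF^T.\tag{4}$$

As in [9], $\theta_{URV}$ and $\theta_{ULV}$ are the largest angles that $\mathcal{R}(V_{R0})$ and $\mathcal{R}(V_{L0})$ make with $\mathcal{R}(V_2)$, and $\phi$ is the largest angle between $\mathcal{R}(U_k)$ and $\mathcal{R}(U_1)$. The approximate TSVD solutions are

$$x_{URV}=V_{Rk}R_k^{-1}U_k^Tb,\qquad x_{ULV}=V_{Lk}L_k^{-1}U_k^Tb.$$

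The approximate T-TLS solutions $\bar x_{URV}$ and $\bar x_{ULV}$ come from (1) with the computed null spaces of $[A\ b]$. We do not store $U$, since $U^Tb=R^{-T}V_R^T(A^Tb)$ and $A^Tb$ is easily updated.

A *step* is the insertion or deletion of one row. An *adjacent rotation* acts in a plane $(j,j+1)$. A *sweep* is a product of adjacent rotations that uses each plane at most once. A change of subspace from $\mathcal{N}$ to $\mathcal{N}'$ *discards*

$$\dim\mathcal{N}-\dim(\mathcal{N}\cap\mathcal{N}')$$

directions. Only one rotation in a sweep mixes $V_{Rk}$ with $V_{R0}$. Hence a step that applies $s$ sweeps to $V_R$ and changes $k$ by at most one discards at most $s+1$ directions of $\mathcal{R}(V_{R0})$.

The following standard fact lets us concentrate on $V_R$.

LEMMA 3.1. *If a row is inserted or deleted and $V_R$ is multiplied by $s\ge1$ sweeps, then $R$, $L$ and $V_L$ can be updated with $\mathcal{O}(s)$ sweeps and $\mathcal{O}(sn^2)$ flops.*

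*Proof.* The matrix $R$ is the triangular factor of $AV_R$. It is updated or downdated by one sweep from the left [11]. Each adjacent rotation of $V_R$ creates one subdiagonal entry, which one adjacent left rotation removes. Thus $RV_R^T$ changes by $\mathcal{O}(s)$ left sweeps and by the insertion and removal of a row. Its LQ factorization $LV_L^T$ is restored by one right rotation for each left rotation, and by at most one right sweep for each row inserted or removed. □

## 4. An Updating Algorithm with A Priori Error Bounds

The algorithm does not try to reduce an error. It maintains a quadratic inequality that implies accuracy. An update leaves the inequality intact on all but $r$ directions, and the law of inertia guarantees that the lost directions can be replaced.

**4.1. Filters and Negative Subspaces.** A *filter of degree $r$* for the tolerance $\tau$ is a pair of real polynomials $p,q$ of degree at most $r$, without a common zero, such that

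$$|p|<|q|\ \text{ on }[0,\tau^2),\qquad |p|\ge|q|\ \text{ on }[\tau^2,\infty).$$

We associate with it the symmetric matrix $M=p(B)^2-q(B)^2$.

A nonsingular $W$ is an *inertia basis* for a symmetric matrix $M$ if $W^TMW$ is diagonal with entries in $\{-1,0,1\}$. The columns that belong to $-1$ form the matrix $W_-$.

LEMMA 4.1. *Let $W$ be any inertia basis for $p(B)^2-q(B)^2$, and let $\mathcal{N}=\mathcal{R}(q(B)W_-)$. Then $q(B)W_-$ has $n-k$ independent columns. If a function $h$ satisfies $|hq|\le|p|$ on the spectrum of $B$, then*

$$\|h(B)y\|\le\|y\|\qquad\text{for all }y\in\mathcal{N}.$$

*Proof.* The matrix $M$ has $n-k$ negative eigenvalues, so $W_-$ has $n-k$ columns by the law of inertia. Every nonzero $x\in\mathcal{R}(W_-)$ satisfies $\|p(B)x\|<\|q(B)x\|$. Hence $y=q(B)x\neq0$, and $\|h(B)y\|\le\|p(B)x\|\le\|y\|$. □

Next we describe the effect of a step. The first identity below is known, cf. [4, 6].

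LEMMA 4.2. *Let $B'=B\pm aa^T$, let $r\le n$, and put $K=[a,Ba,\dots,B^{r-1}a]$. For polynomials $p,q$ of degree at most $r$,*

$$p(B')x=p(B)x\quad\text{and}\quad q(B')x=q(B)x\qquad\text{whenever }K^Tx=0.\tag{5}$$

*From $B$, $p(B)$ and $q(B)$ one can compute, in $\mathcal{O}(rn^2)$ flops, the matrices $p(B')$, $q(B')$ and $Y\in\Re^{n\times r}$ such that $M'=M+KY^T+YK^T$.*

*Proof.* Let $K'=[a,B'a,\dots,B'^{\,r-1}a]$. The telescoping sum

$$B'^{\,j}-B^j=\pm\sum_{i=0}^{j-1}B'^{\,i}a\,(B^{j-1-i}a)^T$$

gives $p(B')-p(B)=\pm K'\Gamma_pK^T$. Here $\Gamma_p=(p_{i+j+1})_{i,j=0}^{r-1}$ is the Hankel matrix of the coefficients of $p$. The same holds for $q$, and (5) follows.

For symmetric $C$ and $C'$, the matrix $C'^2-C^2$ is the symmetric part of $(C'+C)(C'-C)$. We may therefore take

$$Y=\pm\tfrac12\big[(p(B')+p(B))K'\Gamma_p-(q(B')+q(B))K'\Gamma_q\big].$$

Each product costs $\mathcal{O}(rn^2)$ flops. □

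LEMMA 4.3. *Let $W$ be an inertia basis for a symmetric $M$, and let $M'=M+KY^T+YK^T$ with $K,Y\in\Re^{n\times r}$, $r\le n$. In $\mathcal{O}(rn^2)$ flops one can compute an inertia basis $W'$ for $M'$ such that $W'_-$ arises from $W_-$ as follows.*

1. *Multiply from the right by at most $2r$ sweeps.*
2. *Delete the first $r$ columns, or all columns if there are fewer. The columns that are kept are orthogonal to $\mathcal{R}(K)$.*
3. *Place new columns in front.*

*Proof.* With $J=W^TMW$, $\hat K=W^TK$ and $\hat Y=W^TY$ we have

$$W^TM'W=J+\hat K\hat Y^T+\hat Y\hat K^T.$$

Divide the indices into three classes according to the entry of $J$. Within each class, reduce the rows of $[\hat K\ \hat Y]$ to upper trapezoidal form by $2r$ sweeps, and apply the same rotations to the columns of $W$. This leaves $J$ unchanged. In each class only the first $r$ rows of $\hat K$ and the first $2r$ rows of $\hat Y$ can now be nonzero. So $W^TM'W$ agrees with $J$ outside a principal block of order at most $6r$.

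Keep the columns of $W_-$ after the first $r$. Their rows of $\hat K$ vanish. Hence they are orthogonal to $\mathcal{R}(K)$, and $w_i^TM'w_j=-\delta_{ij}$ for any two of them.

Replace every other column $w$ of the block by $w+\sum_i(w_i^TM'w)w_i$, where the sum runs over the kept columns in the block. These modified columns are $M'$-orthogonal to all remaining columns. Diagonalize their $M'$-Gram matrix by a nonsingular congruence (Lagrange's method), and scale the diagonal to $0,\pm1$. The result is an inertia basis for $M'$ that contains the kept columns. The sweeps cost $\mathcal{O}(rn^2)$ flops, and the block costs $\mathcal{O}(r^2n)$. □

No nonsingularity of $M$ or $M'$ was needed, so singular values may meet or cross the tolerance.

**4.2. Approximate Subspaces.** We can now prove the main upper bound.

THEOREM 4.4. ***(A Priori Subspace Bound)*** *Let $(p,q)$ be a filter of degree $r\le n$ for the tolerance $\tau$. There is a deterministic algorithm that maintains (3), in exact arithmetic, under any sequence of steps preserving full column rank. Given the initial $A^TA$, it starts in $\mathcal{O}(rn^3)$ flops. Every step costs $\mathcal{O}(rn^2)$ flops, applies at most $3r+1$ sweeps to $V_R$, and discards at most $r$ directions of $\mathcal{R}(V_{R0})$. At all times $k$ is the exact numerical rank and*

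$$\sin\theta_{URV}\le\max_{i\le k}\left|\frac{q(\sigma_i^2)}{p(\sigma_i^2)}\right|,\tag{6}$$

*where the $\sigma_i$ are the singular values of the current matrix.*

*Proof.* We store $B$, $p(B)$, $q(B)$, an inertia basis $W$ for $M$, and the QL factorization

$$V_R^T\,q(B)W_-=\begin{bmatrix}0\\T\end{bmatrix},\qquad T\ \text{lower triangular of order }n-k.\tag{7}$$

These and the factors in (3) are initialized by finite direct methods. By (7), $\mathcal{R}(V_{R0})$ is the subspace $\mathcal{N}$ of Lemma 4.1, so the rank is correct. Let $\zeta$ be any number larger than the right side of (6). The lemma, with $h=1/\zeta$ on $[\tau^2,\infty)$ and $h=0$ elsewhere, gives $\|V_1^TV_{R0}\|\le\zeta$. This proves (6).

For a step $B'=B\pm aa^T$, apply Lemmas 4.2 and 4.3, and follow the three operations on $W_-$ in (7).

1. An adjacent rotation of $W_-$ creates one superdiagonal entry in $T$, which one adjacent rotation of $V_{R0}$ removes. This takes $2r$ sweeps and does not change $\mathcal{N}$.
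2. Deleting leading columns preserves the QL form. By (5), $q(B')$ and $q(B)$ agree on the kept columns, so the factorization is now valid for $B'$. The images of the kept columns lie in $\mathcal{N}\cap\mathcal{N}'$, so at most $r$ directions are discarded.
3. For each new column $w$, form $V_R^Tq(B')w$. One sweep, on the rows where the columns already present vanish, restores the QL form. By interlacing, $n-k$ grows by at most one, so there are at most $r+1$ new columns.

Lemma 3.1 then updates $R$, $L$ and $V_L$. □

COROLLARY 4.5. *The filter $p(\lambda)=(\lambda/\tau^2)^r$, $q=1$ gives $\sin\theta_{URV}\le(\tau/\sigma_k)^{2r}$ at all times. For any $\beta>\tau$ and $\eta>0$ there is a filter of degree $r$ with $|q/p|\le(1+\eta)Z_r(\tau/\beta)$ on $[\beta^2,\infty)$. With this filter,*

$$\sin\theta_{URV}\le(1+\eta)\,Z_r(\tau/\beta)$$

*at every time when no singular value lies in $[\tau,\beta)$.*

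*Proof.* The first claim is (6). For the second, let $f$ be extremal for $[0,\tau^2]$ and $[\beta^2,\infty]$. For $1<c<\beta^2/\tau^2$ put $p(\lambda)/q(\lambda)=f(c\lambda)/|f(c\tau^2)|$. This is a filter by Theorem 2.1. On $[\beta^2,\infty)$ it satisfies $|q/p|\le|f(c\tau^2)|\,Z_r(\tau/\beta)$, and $|f(c\tau^2)|\to1$ as $c\to1$. □

Nothing is assumed about the gaps of earlier matrices. If the gap closes for a while, the bound holds again at the step where it reopens. Table 1 shows that a small $r$ already gives high accuracy.

| $\tau/\beta$ | $r=1$ | $r=2$ | $r=4$ | $r=8$ |
|---|---|---|---|---|
| 0.1 | $2.6\cdot10^{-3}$ | $1.6\cdot10^{-6}$ | $6.3\cdot10^{-13}$ | $9.8\cdot10^{-26}$ |
| 0.5 | $7.2\cdot10^{-2}$ | $1.3\cdot10^{-3}$ | $4.2\cdot10^{-7}$ | $4.4\cdot10^{-14}$ |
| 0.9 | $4.1\cdot10^{-1}$ | $4.2\cdot10^{-2}$ | $4.4\cdot10^{-4}$ | $4.9\cdot10^{-8}$ |

TABLE 1. *Upper bounds for $Z_r(\tau/\beta)$ from (2).*

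**4.3. Approximate TSVD and T-TLS Solutions.** The remaining quantities studied in [9] are controlled by $\theta_{URV}$. The arguments are of the kind used in [9, 14].

THEOREM 4.6. ***(A Priori Bounds for the Solutions)*** *Let $0<k<n$ and $\sin\theta_{URV}\le\zeta<1$. Put $\xi=\zeta/\sqrt{1-\zeta^2}$ and $g=\sigma_{k+1}/\sigma_k$. Then*

$$\tan\phi\le g\xi,\qquad\tan\theta_{ULV}\le g^2\xi,\qquad\|H\|\le2\xi\sigma_{k+1},$$

$$\sigma_{\min}(R_k)\ge\sigma_k\sqrt{1-\zeta^2},\qquad\|G\|\le\frac{\sigma_{k+1}}{\sqrt{1-\zeta^2}},$$

$$\|x_k-x_{ULV}\|\le g^2\xi\,\|x_k\|+g\xi\,\frac{\|b-Ax_k\|}{\sigma_k}.$$

*If the decompositions, $\zeta$ and $g$ belong to $[A\ b]$, and both T-TLS solutions exist, then*

$$\|\bar x_k-\bar x_{ULV}\|\le2g^2\xi\sqrt{1+\|\bar x_k\|^2}\sqrt{1+\|\bar x_{ULV}\|^2}.$$

*Proof.* Write $\mathcal{R}(V_{Rk})=\mathcal{R}(V_1+V_2X)$ with $\|X\|\le\xi$, and set $X_j=\Sigma_2^jX\Sigma_1^{-j}$. From $AV_{Rk}=U_kR_k$ and $A^TU_k=V_{Lk}L_k^T$ we get

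$$\mathcal{R}(U_k)=\mathcal{R}(U_1+U_2X_1),\qquad\mathcal{R}(V_{Lk})=\mathcal{R}(V_1+V_2X_2).$$

This gives the two tangents. Also $\sigma_{\min}(R_k)\ge\sigma_{\min}(\Sigma_1V_1^TV_{Rk})\ge\sigma_k\sqrt{1-\zeta^2}$. Up to an orthogonal factor on the left,

$$U_0^TA=(I+X_1X_1^T)^{-1/2}\,\Sigma_2\,(V_2^T-XV_1^T).$$

The norm of this matrix is $\|G\|$, which gives the bound on $G$. Multiplying by $V_{Lk}$ gives $\|H\|\le\sigma_{k+1}\|X_2-X\|$.

Since $U_k^TA=L_kV_{Lk}^T$,

$$x_{ULV}=V_{Lk}V_{Lk}^Tx_k+V_{Lk}L_k^{-1}U_k^T(b-Ax_k).$$

The first term is within $\|x_k\|\sin\theta_{ULV}$ of $x_k$. The residual $b-Ax_k$ is orthogonal to $\mathcal{R}(U_1)$, and $\sigma_{\min}(L_k)\ge\sigma_k\cos\phi$. So the second term has norm at most $\|b-Ax_k\|\tan\phi/\sigma_k$.

For T-TLS, let $u$, $\tilde u$ be the two vectors (1), with projectors $P$, $\tilde P$, labeled so that $\|\tilde u\|\le\|u\|$. The oblique projector $\Omega=I+ue^T$ has norm $\|u\|$ and satisfies $\Omega Pe=0$. Moreover $\Omega P=P-uu^T/\|u\|^2$ has norm at most one. Using $\tilde u=-\|\tilde u\|^2\tilde Pe$, we obtain

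$$\tilde u-u=\Omega\tilde u=\Omega(I-P)\tilde u+\|\tilde u\|^2\,\Omega P(I-\tilde P)e.$$

Each term has norm at most $\|u\|\,\|\tilde u\|\sin\theta_{ULV}$. □

By (4), the bounds on $R_k$ and $G$ carry over to $L_k$ and $E$. Thus both decompositions stay rank revealing whenever $\zeta$ is bounded away from one. Neither $\sigma_1$ nor the number of steps appears in any of the bounds.

## 5. Optimality

In this section we show that Corollary 4.5 cannot be improved. Call a matrix *separated* if it has full column rank and no singular value in $[\tau,\beta)$. The proof uses (5) again, for a matrix whose eigenvalues sit at the special points of Zolotarev's function.

THEOREM 5.1. ***(Lower Bounds)*** *Let $r\ge1$, $n\ge14r^2$ and $\zeta<Z_r(\tau/\beta)$. There is a separated $A$ with $n$ columns and numerical rank $n-r-1$ that has the following properties. In both, $A'$ is separated, has numerical rank $n-r$, and arises from $A$ by inserting one row.*

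*(a) For every subspace $\mathcal{N}$ of dimension $r+1$ there is an $A'$ such that every subspace $\mathcal{N}'$ with $\mathcal{N}\cap\mathcal{N}'\ne\{0\}$ has distance at least $\zeta$ from $\mathcal{R}(V_2')$.*

*(b) For every orthogonal $V$ there is an $A'$ such that, if $V'$ arises from $V$ by fewer than $rn/7$ adjacent rotations of columns, the span of the last $r$ columns of $V'$ has distance at least $\zeta/\sqrt r$ from $\mathcal{R}(V_2')$.*

*Proof.* By continuity there are bounded intervals $I_1\subset(0,\tau^2)$ and $I_2\subset[\beta^2,\infty)$ with $Z\equiv Z_r(I_1,I_2)\ge\zeta$. Let $f=p/q$ be extremal for them. Denote its alternation points in $I_1$ and $I_2$ by $\alpha_j$ and $\omega_j$, its zeros by $\mu_j$, and its poles by $\delta_j$. Then

$$\alpha_0<\mu_1<\alpha_1<\dots<\mu_r<\alpha_r<\omega_0<\delta_1<\omega_1<\dots<\delta_r<\omega_r,\tag{8}$$

$$|p(\alpha_j)|=|q(\alpha_j)|,\qquad|q(\omega_j)|=Z\,|p(\omega_j)|.$$

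Let $B=A^TA$ have the simple eigenvalues $\alpha_0,\dots,\alpha_r$. Let its other eigenvalues be $\delta_1,\dots,\delta_r$, with eigenspaces $\mathcal{E}_1,\dots,\mathcal{E}_r$ of dimensions as equal as possible. These dimensions lie between $r+2$ and $n/r$.

For any choice of unit vectors $u_i\in\mathcal{E}_i$, the space

$$\mathcal{G}=\mathcal{R}(V_2)\oplus\operatorname{span}\{u_1,\dots,u_r\}$$

is invariant under $B$ and has dimension $2r+1$. Let $\lambda_j$ run through the $\alpha$'s and $\delta$'s, and let $\lambda_j'$ run through the $\mu$'s and $\omega$'s. Define $a\in\mathcal{G}$, in the eigenvector basis, by

$$a_j^2=\prod_i(\lambda_i'-\lambda_j)\Big/\prod_{i\ne j}(\lambda_i-\lambda_j).$$

These numbers are positive by (8). Comparison of characteristic polynomials at the $\lambda_j$ shows that $B'=B+aa^T$ has the eigenvalues $\lambda_j'$ on $\mathcal{G}$. On $\mathcal{G}^\perp$ it equals $B$. So inserting $a^T$ gives a separated $A'$ of numerical rank $n-r$, with $\mathcal{R}(V_2')\subset\mathcal{G}$.

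We claim that

$$\|V_1'^{\,T}y\|\ge Z\|y\|\qquad\text{for all }y\in\mathcal{R}(V_2).\tag{9}$$

Take $x\in\mathcal{G}$ with $K^Tx=0$, and put $y=q(B)x=q(B')x$. Since $q(\delta_j)=0$, we have $y\in\mathcal{R}(V_2)$. The vectors $x$ form a space of dimension at least $r+1$, and $q(B')$ is nonsingular on $\mathcal{G}$. Hence every $y\in\mathcal{R}(V_2)$ is obtained in this way. Now

$$\|V_1'^{\,T}y\|=Z\|p(B')x\|=Z\|p(B)x\|\ge Z\|q(B)x\|=Z\|y\|.$$

The first equality uses $p(\mu_j)=0$ and $|q(\omega_j)|=Z|p(\omega_j)|$. The second is (5). The inequality holds because $|p|\ge|q|$ at every $\alpha_j$ and $\delta_j$. This proves (9).

(a) Since $\dim\mathcal{E}_i>r+1$, we can choose each $u_i$ orthogonal to $\mathcal{N}$. A unit vector $y\in\mathcal{N}$ is then $y_1+y_2$ with $y_1\in\mathcal{R}(V_2)$ and $y_2\in\mathcal{G}^\perp$. By (9),

$$\|V_1'^{\,T}y\|^2\ge Z^2\|y_1\|^2+\|y_2\|^2\ge Z^2.$$

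Any subspace that contains $y$ therefore has distance at least $Z$ from $\mathcal{R}(V_2')$.

(b) Put $l=\lceil r/3\rceil$, and let $\Pi_i$ project orthogonally onto $\mathcal{E}_i$. We choose unit vectors $s_1,\dots,s_l$ in the span of the first $\lceil n/2\rceil$ columns of $V$, and indices $i_1,\dots,i_l$, one after another. Take $s_c$ orthogonal to $\mathcal{R}(V_2)$, to the spaces $\mathcal{E}_{i_d}$ with $d<c$, and to all vectors $\Pi_is_d$ with $d<c$. This is possible because the number of constraints is less than $r+1+n/3+r^2/3\le n/2$. Then pick $i_c$ with $\|\Pi_{i_c}s_c\|\ge1/\sqrt r$. This index is new. Let $u_{i_c}$ be the unit vector along $\Pi_{i_c}s_c$. Finally, choose the remaining $u_i$ orthogonal to all the $s_c$.

By construction $S=[s_1,\dots,s_l]$ has orthonormal columns, $s_c^Tu_i=0$ for $i\ne i_c$, and $s_c^Tu_{i_c}\ge1/\sqrt r$. From (9) we have $\|V_2^TV_2'\|\le\sqrt{1-Z^2}$, so every singular value of the square matrix $[u_1,\dots,u_r]^TV_2'$ is at least $Z$. The matrix $S^TV_2'$ consists of $l$ of its rows, each multiplied by at least $1/\sqrt r$. Hence

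$$\sigma_l(S^TV_2')\ge Z/\sqrt r.\tag{10}$$

There are at least $3n/7$ indices $j$ with $\lceil n/2\rceil\le j\le n-r$. If fewer than $rn/7$ rotations are used, one of these planes $(j,j+1)$ is used fewer than $l$ times. The upper right $j\times(n-j)$ block of $V^TV'$ then has rank less than $l$. So does $S^TV_0'$, where $V_0'$ holds the last $r$ columns of $V'$. Therefore

$$\sigma_l(S^TV_2')\le\|(I-V_0'V_0'^{\,T})V_2'\|,$$

and (10) completes the proof. □

COROLLARY 5.2. ***(The Best Attainable Accuracy)*** *Let $n\ge14r^2$. Consider all methods, of any computational cost, that discard at most $r$ directions of their null space per step. The infimum of their worst-case subspace errors over sequences of separated matrices is exactly $Z_r(\tau/\beta)$. This holds for sequences of one step and for infinite sequences.*

*Proof.* Corollary 4.5 gives the upper bound. For the lower bound start from the $A$ of Theorem 5.1. If the initial subspace has the wrong dimension, its error is 1. Otherwise the method keeps a nonzero vector, and part (a) applies. □

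Part (b) shows that the number of rotations is also of the right order. For a fixed gap, a small target error $\varepsilon$ and large $n$, the number of adjacent rotations needed per step is proportional to $n\log(1/\varepsilon)/\log(1/\nu)$.

The corollary also limits what can be concluded from the a posteriori theory. By (2), $Z_r(\rho)\to1$ as $\rho\to1$. Hence no method with a bounded number of sweeps per step, such as Stewart's with a fixed number of deflations and refinements, has worst-case accuracy independent of the gap. On the other hand, the necessary work grows only with the logarithm of the reciprocal gap.

## 6. Updating Without a Gap

When singular values cluster around $\tau$, the numerical null space is ill determined, and the natural goal is a small off-diagonal block. We reach it by maintaining a small perturbation of $B$ that opens a gap. The perturbation is repeatedly drained so that it cannot grow. In the lemma we scale so that $\tau=1$.

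LEMMA 6.1. *Let $0<\gamma<1$. One can maintain a positive semidefinite $\Delta$ such that, after the initialization and after every step, $\|\Delta\|\le4\gamma$ and $\tilde B=B+\Delta$ has no eigenvalue in $(1-\gamma,1)$. During the initialization and the first $t$ steps, $\tilde B$ undergoes at most $6t+5n$ symmetric rank-one changes. They are found in $\mathcal{O}((t+n)n^2)$ flops.*

*Proof.* Start with $\Delta=0$, and write $C=\tilde B-I$. Initially and after each step, perform the following operations as long as either is possible. Both are Wedderburn rank reductions.

*Push.* If some $x$ has $x^T(C^2+\gamma C)x<0$, add $-Cxx^TC/(x^TCx)$ to $\Delta$.

*Release.* If some $x$ has $x^T(4\gamma I-\Delta)x<0$, subtract $\Delta xx^T\Delta/(x^T\Delta x)$ from $\Delta$.

When neither is possible, the two asserted properties hold. To find the vectors $x$ we keep inertia bases for $C^2+\gamma C$ and $4\gamma I-\Delta$. A rank-one change modifies each of these by a matrix of the form $vy^T+yv^T$. Lemma 4.3 therefore updates the bases in $\mathcal{O}(n^2)$ flops.

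In a push, $\|Cx\|^2<-\gamma\,x^TCx$. So $x^TCx<0$, and the added matrix is positive semidefinite with trace less than $\gamma$. The new $C$ annihilates $x$ and agrees with the old one on the hyperplane orthogonal to $Cx$. By the law of inertia, the number of eigenvalues of $\tilde B$ in $[1,\infty)$ rises by exactly one.

A release keeps $\Delta$ positive semidefinite, and it lowers the trace by

$$\frac{\|\Delta x\|^2}{x^T\Delta x}\ge\frac{x^T\Delta x}{\|x\|^2}>4\gamma.$$

Hence the numbers $N_p$ of pushes and $N_r$ of releases satisfy $N_r\le N_p/4$ at every moment.

Let $\chi$ equal 0 below $1-2\gamma$, equal 1 above 1, and be linear in between. Define

$$\Psi=\operatorname{trace}\chi(\tilde B)-\#\{\text{eigenvalues of }\tilde B\text{ in }[1,\infty)\},$$

so that $0\le\Psi\le n$. Under a rank-one change, interlacing shows that the two terms move in the same direction, each by at most one. So a step or a release raises $\Psi$ by at most one.

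A push moves the eigenvalues upward by a total of less than $\gamma$. It thus raises the first term by less than $1/2$ and the second by one. Consequently

$$0\le n+t+N_r-N_p/2\le n+t-N_p/4.$$

It follows that $N_p\le4(n+t)$ and $N_r\le n+t$. This proves termination and the count. □

THEOREM 6.2. ***(Updating Without a Gap)*** *Let $0<\varepsilon\le1/2$, and suppose that*

$$r=1+\left\lceil\pi^{-2}\log(512/\varepsilon)\log(32/\varepsilon)\right\rceil\le n.$$

*There is a deterministic algorithm that maintains (3), in exact arithmetic and under any sequence of steps preserving full column rank, with a partition index $k$ of its own choosing such that*

$$\sigma_{\min}(R_k)\ge(1-\varepsilon)\tau,\qquad\|G\|\le\tau,\qquad\|F\|\le\varepsilon\tau.\tag{11}$$

*The same bounds hold for $L_k$, $E$ and $H$. Given the initial $A^TA$, the initialization and the first $t$ steps take $\mathcal{O}((t+n)rn)$ adjacent rotations and $\mathcal{O}((t+n)rn^2)$ flops.*

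*Each of $x_{URV}$ and $x_{ULV}$ is the exact TSVD solution, with truncation index $k$, for a matrix within $3\varepsilon\tau$ of $A$. When the algorithm is applied to $[A\ b]$, the corresponding statement holds for the T-TLS solutions, if they exist.*

*Proof.* Let $\tau=1$, $\gamma=\varepsilon/16$, $\zeta=\varepsilon/4$ and $\tilde\tau^2=1-\gamma/2$. By Corollary 4.5 with $\eta=1$, and by (2), there is a filter $(p_0,q)$ of degree $r-1$ for the tolerance $\tilde\tau$ with $|q/p_0|\le\zeta$ on $[1,\infty)$. Put $p(\lambda)=\lambda p_0(\lambda)/\tilde\tau^2$. Then $(p,q)$ is a filter of degree $r$ for $\tilde\tau$.

Maintain (7) for the matrix $\tilde B$ of Lemma 6.1. Use the resulting $V_R$ to maintain the factors of $A$ itself by Lemma 3.1. The operation counts follow.

After a step, let $\Pi$ be the spectral projector of $\tilde B$ for $[1,\infty)$. All other eigenvalues of $\tilde B$ are at most $1-\gamma$. Apply Lemma 4.1 with $h(\lambda)=\lambda/\zeta$ on $[1,\infty)$ and $h=0$ elsewhere. Since $\Pi$ has rank $k$, this gives

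$$\|(I-\Pi)V_{Rk}\|=\|\Pi V_{R0}\|\le\|\Pi\tilde BV_{R0}\|\le\zeta.$$

Insert $B=\Pi\tilde B+(I-\Pi)\tilde B-\Delta$ into $R^TR=V_R^TBV_R$. The three blocks yield

$$\begin{aligned}
\sigma_{\min}^2(R_k)&\ge1-\zeta^2-4\gamma\ge1-\varepsilon/2\ge3/4,\\
\|G\|^2&\le\zeta^2+1-\gamma\le1,\\
\|R_k^TF\|&\le2\zeta+4\gamma=3\varepsilon/4.
\end{aligned}$$

These imply (11). By (4), the bounds on $L_k$ and $E$ follow, and $\|H\|\le\|R_k^TF\|/\sigma_{\min}^2(R_k)\le\varepsilon$.

Finally, the matrix $U\operatorname{diag}(R_k,(1-2\varepsilon)G)V_R^T$ is within $3\varepsilon$ of $A$. Its $k$ largest singular values are those of $R_k$, and they strictly exceed the others. Its best rank-$k$ approximation is therefore $U_kR_kV_{Rk}^T$, which proves the statements about the URV solutions. The ULV case is identical. □

THEOREM 6.3. *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $n\ge\log^4(1/\varepsilon)$. Any method that maintains a URV decomposition satisfying (11), and changes $V_R$ only by adjacent rotations, can be forced to use at least $c\,n\log^2(1/\varepsilon)$ rotations at every second step.*

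*Proof.* Suppose that $A$ has no singular value in $[(1-\sqrt\varepsilon)\tau,(1+\sqrt\varepsilon)\tau)$. Since $\sigma_k\ge\sigma_{\min}(R_k)$ and $\sigma_{k+1}\le\|G\|$, (11) forces $k$ to be the numerical rank. Put $X=V_1^TV_{R0}$ and $Y=U_1^TU_0$. Then

$$\Sigma_1Y=XG^T,\qquad\Sigma_1X=YG+U_1^TU_kF.$$

The first equation gives $\|Y\|\le\|X\|$. The second then gives $(\sigma_k-\tau)\|X\|\le\varepsilon\tau$. Hence $\sin\theta_{URV}\le\sqrt\varepsilon$.

The endpoints of the excluded interval have the ratio $\rho=(1-\sqrt\varepsilon)/(1+\sqrt\varepsilon)$, and $1-\rho^2\le4\sqrt\varepsilon$. Let $r=\lfloor\log^2(1/\varepsilon)/200\rfloor$. For small $\varepsilon$, (2) gives $Z_r(\rho)\ge\varepsilon^{1/5}$, and so $Z_r(\rho)/(2\sqrt r)>\sqrt\varepsilon$. Also $n\ge14r^2$.

Apply Theorem 5.1(b) to this interval with $\zeta=Z_r(\rho)/2$. Whatever the current $V_R$ is, some row forces at least $rn/7$ rotations. Insert that row, delete it, and repeat. □

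## 7. Conclusion

In exact arithmetic and for a fixed tolerance, the URV and ULV decompositions can be updated indefinitely without accumulating error. Across a gap, the best subspace accuracy for a given number of discarded directions is a Zolotarev number when $n$ is large, and one algorithm comes arbitrarily close to it at every step. Without a gap, the amortized price of an off-diagonal block of size $\varepsilon\tau$ is on the order of $\log^2(1/\varepsilon)$ sweeps. The errors in the TSVD and T-TLS solutions can thus be bounded before the data arrive.

We have not analyzed rounding errors. The algorithm forms polynomials in $A^TA$ and uses a nonorthogonal auxiliary basis, so a floating point version will need a factored form, perhaps along the lines of [22]. It also remains open whether exponential forgetting can be handled at the same cost, and whether the cost in Theorem 6.2 can be guaranteed for each individual step.
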